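\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sD}{\mathsf{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bd}{bd}

\title{A Cauchy--Kovalevskaya Theorem for Gradient-Based Training of Neural PDE Solvers: From Critical Points to Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that gradient-based training of physics-informed neural networks (PINNs) solves every nonlinear system of Cauchy--Kovalevskaya type that has an analytic solution, whether or not the problem is well posed. The result holds on a time interval that depends on the problem but not on the width or the accuracy, and it concerns the ordinary PINN loss with no regularization. For $m$ random $\tanh$ features of small variance in $d$ space-time dimensions, the loss has a unique global minimizer with high probability, and gradient flow and implicit gradient descent converge to it. Its error is $O(\exp(-cm^{1/d}))$, which is optimal up to the constant $c$. A fixed number of time windows extends this to any compact interval on which the solution stays analytic. When both layers are trained, gradient descent on finitely many collocation points reaches accuracy $\varepsilon$ at a cost polynomial in $1/\varepsilon$.
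\end{abstract}

\section{Introduction}

Physics-informed neural networks \cite{raissi} compute the solution of a partial differential equation (PDE) by running a gradient method on a squared residual. Much of their appeal is that the recipe is the same for every equation, including nonlinear and ill-posed ones \cite{karniadakis}. The theory is far less uniform. For a nonlinear equation the loss is not convex, and for an ill-posed one a tiny loss need not mean a small error.

Zhao and Luo \cite{zhaoluo} found a guarantee that is as indifferent to the equation as the method itself. When the boundary contains a flat piece, such as an initial time slice, the boundary penalty makes the loss of a random feature model coercive. The \L{}ojasiewicz inequality then forces training to converge to a critical point. Their argument does not show that this point is a minimizer, or that its network is close to a solution. They leave open when the limit is a global minimum, and what happens when all layers are trained. The strongest result we know that reaches the solution of a nonlinear equation, due to Sirignano, Spiliopoulos and Cohen \cite{ssc}, needs a semilinear elliptic equation with a bounded nonlinearity and gives no rate.

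One classical existence theorem needs no such structure. The Cauchy--Kovalevskaya theorem solves any analytic system, locally, from analytic data on a noncharacteristic surface. We prove its counterpart for training. Our contributions are the following.

(i) For every system of Kovalevskaya type with an analytic solution, we identify the limit of training in the random feature model. On a short time interval, independent of the width, it is the unique global minimizer of the loss and approximates the solution at the optimal spectral rate (Theorem~\ref{thm:rf}). We assume no hyperbolicity, ellipticity, monotonicity or growth condition, and use neither regularization nor early stopping. Semilinear parabolic systems are covered too.

(ii) We show that the limit tolerates errors in the data. A number of time windows that does not depend on the accuracy therefore reaches any horizon on which the solution remains analytic (Corollary~\ref{cor:march}).

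(iii) For networks with both layers trained, we prove that plain gradient descent on a collocation loss approaches the solution at a polynomial rate (Theorem~\ref{thm:full}).

The proofs rest on one mechanism. The size of the parameters limits the polynomial degree that a network can imitate. At degree $n$, ill-posedness amplifies the residual by at most $e^{\epsilon n}$, where $\epsilon$ is small on a short interval, while approximation gains $e^{-cn}$. A descent method cannot move its parameters fast enough for the first effect to overtake the second.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:setup} gives the setting and a general convergence criterion, and Section~\ref{sec:main} proves the main theorems. Section~\ref{sec:examples} lists examples and Section~\ref{sec:conclusion} states what remains open. The supporting results are proved in the appendices.

\section{Related works}\label{sec:related}

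\paragraph{Convergence of PINN training.}
For linear equations, global convergence is known for empirical losses \cite{gao,zhaoluo} and for integral losses at large width \cite{jiang,riedl}. For nonlinear equations the tangent kernel of the residual changes during training \cite{bonfanti}, and spurious critical points can occur even in well-posed problems \cite{esteve}. The analysis in \cite{ssc} uses a priori $H^2$ bounds and surjectivity of every linearized operator. Neither is available for a general Cauchy problem. With trainable inner layers, parameters may also escape to infinity \cite{kranz,zuazua}.

\paragraph{Approximation by random features.}
Shallow networks with chosen inner weights approximate analytic functions exponentially well \cite{mhaskar}. For the random feature method \cite{chen}, Ming and Yu \cite{mingyu} prove spectral convergence and upper bounds on the singular values of the feature matrix, and Fu and Wang \cite{fuwang} prove optimal Sobolev rates. Our Lemma~\ref{lem:approx} is a result of this kind. We prove it because we need particular coefficient bounds, and claim no novelty for exponential approximation itself. That flat features behave like polynomials is familiar from radial basis functions \cite{driscoll}. We also borrow the small-ball method \cite{km} and the leave-one-out bound for singular values \cite{rv}.

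\paragraph{Methods for ill-posed problems.}
Our comparison of a gradient trajectory with a fixed good parameter follows the analysis of Landweber iteration in \cite{hns}. The closest idea is the multilevel method of de Hoop, Qiu and Scherzer \cite{dehoop}, which balances growing stability constants against shrinking approximation errors by projecting onto a prescribed sequence of sets. Here the unmodified dynamics produces the levels by itself. Klibanov \cite{klibanov} convexifies ill-posed quasilinear Cauchy problems using Carleman weights and a Tikhonov term, which requires a Carleman estimate for the operator. That an unstable discretization can converge for analytic data goes back to Dahlquist \cite{dahlquist}; see also \cite{caflisch}.

\section{Mathematical Setup and General Supporting Results}\label{sec:setup}

\subsection{Problem setting}

Let $d\ge2$, $z=(t,x)$ and $D=[-1,1]^{d-1}$. Put $Q_T=[0,T]\times D$ and $\Sigma_T=[0,T]\times\partial D$. For $u$ with values in $\R^q$ and an integer $k\ge1$, write
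\[
\sD u=(\partial_t^j\partial_x^\xi u)_{\,j<k,\ j+|\xi|\le k}.
\]
We consider
\begin{equation}\label{eq:pde}
\begin{cases}
\cL u:=\cL_0u-F(z,\sD u)=0&\text{in }Q_T,\\
\partial_t^ju(0,\cdot)=g_j,\quad 0\le j<k,&\text{in }D,\\
\mathcal Bu:=\alpha u+\beta\,\partial_{\mathbf n}u=g&\text{on }\Sigma_T.
\end{cases}
\end{equation}
Here $F$ is any $C^2$ function and includes the source term. The coefficients $\alpha,\beta$ are bounded functions.

\begin{assumption}[Type of the equation]\label{ass:type}
One of the following holds.

(K) \emph{Kovalevskaya type:} $\cL_0=\partial_t^k$. The lateral condition may be absent, that is, $\alpha=\beta=0$ and $g=0$.

(P) \emph{Parabolic type:} $k=1$, $\cL_0=\partial_t-\nu\Delta_x$ with $\nu>0$, and $\mathcal Bu=u$.
\end{assumption}

Fix $T_0\in(0,1]$ and let $Q=Q_{T_0}$. We write $\|v\|_\varrho$ for the supremum of the holomorphic extension of $v$ to the complex $\varrho$-neighborhood of $Q$.

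\begin{assumption}[Analytic solution]\label{ass:an}
Problem \eqref{eq:pde} has a solution $u^*$ on $Q$ with $\|u^*\|_\varrho<\infty$ for some $\varrho>0$.
\end{assumption}

In case (K), with $F$ and the $g_j$ analytic and no lateral condition, Assumption~\ref{ass:an} holds for some $T_0$ by the Cauchy--Kovalevskaya theorem \cite{folland}.

For $T\le T_0$ and a fixed $\lambda>0$, the PINN loss of a network $u_\theta$ is $\cJ(\theta)=\frac12\|\cR(u_\theta)\|^2$. Here $\cR(u)$ collects the residuals of \eqref{eq:pde} and carries the Hilbert norm
\begin{equation}\label{eq:loss}
\|\cR(u)\|^2=\int_{Q_T}|\cL u|^2+\lambda\sum_{j<k}\int_D|\partial_t^ju(0,\cdot)-g_j|^2+\lambda\int_{\Sigma_T}|\mathcal Bu-g|^2 .
\end{equation}
In the \emph{collocation loss of mesh $h$}, each domain of integration is split into cells of diameter at most $h$, and the integral is replaced by a Riemann sum with one arbitrary node per cell. The value $h=0$ means exact integrals. We allow the $g_j$ in \eqref{eq:loss} to differ from the traces of $u^*$. The data error is then $\|\cR(u^*)\|$, which is zero for exact data.

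We denote training time by $s$ and consider gradient flow, gradient descent and implicit gradient descent (IGD):
\[
\theta'(s)=-\nabla\cJ(\theta(s)),\qquad \theta^{l+1}=\theta^l-\eta\nabla\cJ(\theta^l),\qquad \theta^{l+1}=\theta^l-\eta\nabla\cJ(\theta^{l+1}).
\]
For the discrete methods, $\theta(l\eta)=\theta^l$. An IGD step may be any solution of the implicit equation that satisfies
\begin{equation}\label{eq:descent}
\cJ(\theta^{l+1})+\tfrac1{2\eta}\|\theta^{l+1}-\theta^l\|_2^2\le\cJ(\theta^l).
\end{equation}
The proximal step used in \cite{zhaoluo} is such a solution.

\paragraph{Notation.}
Let $\cP_n$ be the polynomials in $z$ of total degree at most $n$, and let
\[
[v]_\tau=\sup_{Q_\tau}|\sD v|,\qquad \|v\|_*=\sum_{|\xi|\le k+2}\sup_Q|\partial_z^\xi v|.
\]
Thus $\sup_{Q_\tau}|v|\le[v]_\tau\le\|v\|_*$. Distances to $\cP_n$ are taken in $\|\cdot\|_*$. A constant is \emph{structural} if it depends only on $d,q,k,\nu,\lambda,T_0,\varrho$ and bounds for $\alpha,\beta,\|u^*\|_\varrho$.

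The nonlinearity enters only through numbers $L_B\ge1$, for $B\ge1$, that bound its first and second derivatives on $Q\times\{|y|\le\|u^*\|_*+2B\}$. Since $|Q_T|=2^{d-1}T$, there is a structural $C_{\cR}\ge1$ such that, if $L_B^2T\le1$ and $[u-u^*]_T\le B$, then
\begin{equation}\label{eq:Rbounds}
\|\cR'(u)v\|\le C_{\cR}\|v\|_*,\qquad \|\cR''(u)[v,v]\|\le C_{\cR}L_B\sqrt T\,[v]_T^2 .
\end{equation}

\subsection{General convergence results}

\subsubsection{Stability without well-posedness}

In case (K), the residual need not control the error in any Sobolev norm. On polynomials it does, and the loss is an arbitrarily small exponential in the degree. Let $\bd(p)=\sum_{j<k}\|\partial_t^jp(0,\cdot)\|_{L^2(D)}$, and in case (P) add $\|p\|_{L^2(\Sigma_\tau)}$ to this sum.

\begin{lemma}[Stability on polynomials]\label{lem:poly}
Let $n,L\ge1$ and $0\le\tau\le T_0$. If $p\in\cP_n$ satisfies $|\cL_0p|\le L|\sD p|+|r|$ almost everywhere in $Q_\tau$, then
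\[
[p]_\tau\le\Gamma\,\big(\bd(p)+\|r\|_{L^2(Q_\tau)}\big),
\]
where $\Gamma\ge1$ may be chosen in either of two ways.

(a) For any $\epsilon>0$, $\Gamma=C_\epsilon e^{\epsilon n}$, provided $L^2\tau\le t_\epsilon$.

(b) $\Gamma=Cn^C$, provided $L^2\tau\le n^{-2}$.

\noindent The constant $C$ is structural. The constants $C_\epsilon\ge1$ and $t_\epsilon\in(0,1]$ depend in addition only on $\epsilon$.
\end{lemma}

The nonlinear version needs no a priori bound on $\sD u$. Both results are proved in Appendix~\ref{app:stab}.

\begin{proposition}[Nonlinear stability]\label{prop:stab}
There is a structural $C_0\ge1$ with the following property. Let $B\ge1$ and $\tau\le T$, and let $\Gamma$ be given by either case of Lemma~\ref{lem:poly} with $L=L_B$. For $u\in C^{k+2}(Q)$, put
\[
E=C_0\Gamma\,\Big(\|\cR(u)-\cR(u^*)\|+\dist(u-u^*,\cP_n)+h(1+\|u\|_*)\Big).
\]
If $E<B$, then $[u-u^*]_\tau\le E$.
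\end{proposition}

\subsubsection{Convergence for graded models}

The next definition says that parameters of size $R^n$ behave like polynomials of degree comparable to $n$.

\begin{definition}[Graded model]\label{def:graded}
Let $M\ge1$, $c\in(0,1]$, $K\in\mathbb N$ and $R\ge140\,C_{\cR}M$, and put $\delta_n=Me^{-cn}$. A smooth map $\theta\mapsto u_\theta$ with initial point $\theta_0$ is \emph{graded up to level $N$} if $\|u_{\theta_0}-u^*\|_*\le M$ and the following hold for $1\le n\le N$.

(G1) There is $\bar\theta_n$ with $\|\bar\theta_n-\theta_0\|_2\le R^n$ and $\|u_{\bar\theta_n}-u^*\|_*\le\delta_n$.

(G2) Whenever $\|\theta-\theta_0\|_2\le R^{n+1}$,
\[
\dist(u_\theta-u^*,\cP_{Kn})+h(1+\|u_\theta\|_*)\le\delta_n,\qquad
\|u_{\bar\theta_n}-u_\theta-\partial_\theta u_\theta\,(\bar\theta_n-\theta)\|_*\le\delta_n .
\]
\end{definition}

\begin{proposition}[Convergence for graded models]\label{prop:graded}
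Under Assumptions~\ref{ass:type} and \ref{ass:an}, there are $T_*,C_1,\eta_*>0$, depending on the problem and on $M,c,K$ but not on $R$ or $N$, such that the following holds. Let $T\le T_*$, let the model be graded up to level $N$, and let $\|\cR(u^*)\|\le\delta_N$. Then gradient flow, and IGD with $\eta\le R$, started at $\theta_0$, admit a time $s_N\ge R^{2N}$ such that
\[
[u_{\theta(s)}-u^*]_T\le C_1(1+s)^{-c/(7\log R)}\quad(0\le s\le s_N),\qquad
\|\cR(u_{\theta(s_N)})\|\le8C_{\cR}\delta_N .
\]
The same is true for gradient descent with $\eta\le\eta_*$, provided that $\partial_\theta u_\theta$ and $\partial_\theta^2u_\theta$, as maps into $\|\cdot\|_*$, have norm at most $M$ for $\|\theta-\theta_0\|_2\le R^{N+1}+1$.
\end{proposition}

The proof is in Appendix~\ref{app:graded}. Because $T_*$ does not depend on $R$ or $N$, one time interval serves all widths.

\section{Convergence to the solution of nonlinear PDEs}\label{sec:main}

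Write $\tilde z=(z,1)$, $\omega=(w,b)\in\R^{d+1}$ and $\phi_\omega(z)=\tanh(\omega\cdot\tilde z)$. Both models below use the following lemma, proved in Appendix~\ref{app:approx}.

\begin{lemma}[Approximation with controlled coefficients]\label{lem:approx}
There are structural $\sigma_0,C>0$ and $c\in(0,1]$ with the following property. Let $\sigma\le\sigma_0$, and let $\omega_1,\dots,\omega_m$ be i.i.d.\ with a law that is at least $\kappa$ times the uniform law on $[-\sigma,\sigma]^{d+1}$. There is $c_0=c_0(\kappa,d)>0$ such that, for large $m$, with probability at least $1-1/m$ the following holds. For every $1\le n\le c_0m^{1/d}$ and every $v$ with $\|v\|_\varrho\le1$, some $a=(a_i)$ satisfies
\[
\|a\|_2\le\kappa^{-1/2}(C/\sigma)^{2n},\qquad
\Big\|m^{-1/2}\sum\nolimits_ia_i\phi_{\omega_i}-v\Big\|_*\le C\kappa^{-1/2}e^{-cn}.
\]
\end{lemma}

\subsection{Random feature model}

Here $u_a=\sum_{i=1}^ma_i\phi_{\omega_i}$, and only the coefficients $a_i\in\R^q$ are trained.

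\paragraph{Random initialization.}
Fix any $\gamma\in(0,1)$. The inner parameters are drawn as
\begin{equation}\label{eq:init}
\omega_i\sim\mathcal N(0,\sigma^2I_{d+1})\ \text{ i.i.d.},\qquad m^{-1/\gamma}\le\sigma\le m^{-\gamma}.
\end{equation}
This includes the Xavier variance $\sigma^2=2/(m+d)$, applied to weights and biases.

Zhao and Luo bound the coefficients by a boundary norm or an interior norm of the network, with unspecified constants. We need both bounds in quantitative form. The proof is in Appendix~\ref{app:coer}.

\begin{proposition}[Quantitative boundary and interior coercivity]\label{prop:coer}
Under \eqref{eq:init}, there is $C=C(d,\gamma)$ such that, for large $m$, with probability at least $1-C/m$, all $a$ satisfy
\[
\|a\|_2\le m^{Cm}\,\|u_a(0,\cdot)\|_{L^2(D)},\qquad
\|a\|_2\le m^{Cm^{1/d}}\,\|u_a\|_{L^2(Q_\tau)},\quad\tau=m^{-5}.
\]
\end{proposition}

\begin{theorem}[Convergence to the global minimizer and to the solution]\label{thm:rf}
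Let Assumptions~\ref{ass:type} and \ref{ass:an} hold, and fix $\gamma$ and $M_0>0$. There are $T_*,c_1,C>0$ such that, for every $T\le T_*$ and $m\ge m_0(T)$, the following holds with probability at least $1-C/m$ under \eqref{eq:init}. Consider the loss \eqref{eq:loss} with exact data, or with any data error $\|\cR(u^*)\|\le\exp(-2c_1m^{1/d})$.

(i) The loss has exactly one global minimizer $a^*$, and
\[
[u_{a^*}-u^*]_T\le C\exp(-c_1m^{1/d}).
\]

(ii) From every $a(0)$ with $\|a(0)\|_2\le m$ and $\|u_{a(0)}\|_*\le M_0$, gradient flow and IGD with any step size $\eta\le m$ converge to $a^*$. The convergence is exponential, at a rate that depends on $m$.

(iii) Along these trajectories, for all $s\ge0$,
\[
[u_{a(s)}-u^*]_T\le C\exp(-c_1m^{1/d})+C(1+s)^{-1/(C\log m)}.
\]
\end{theorem}

The initial condition allows $a(0)=0$. With the Xavier variance and a suitable $M_0$, it also allows $\|a(0)\|_2=O(1)$ with high probability, because $\|u_a\|_*\le C\|a\|_2(\sum_i|\omega_i|^2)^{1/2}$ when all $|\omega_i|\le1$.

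\begin{proof}
Constants below do not depend on $m$ or $T$, and $m$ is large. We work on the events of Lemma~\ref{lem:approx}, where $\kappa=\kappa(d)$, and of Proposition~\ref{prop:coer}, and on the event $\max_i|\omega_i|\le m^{-2\gamma/3}$. Together they have probability at least $1-C/m$. The Taylor estimate \eqref{eq:tail} of Appendix~\ref{app:facts} gives
\begin{equation}\label{eq:trunc}
\dist(u_a,\cP_j)\le\sqrt m\,\|a\|_2\,m^{-\gamma j/2}\qquad\text{for all $a$ and $j$}.
\end{equation}

\emph{Step 1: training reaches a very low sublevel set.}
Put $N=\lfloor c_0m^{1/d}\rfloor$, $R=m^{2+3/\gamma}$ and $c_1=cc_0/2$. Lemma~\ref{lem:approx} gives (G1) with a constant $M$. If $\|a-a(0)\|_2\le R^{n+1}$, then $\|a\|_2\le2R^{2n}$. By \eqref{eq:trunc}, $\dist(u_a,\cP_{Kn})\le e^{-n}$ for some $K=K(\gamma)$. Combined with fact (F1) of Appendix~\ref{app:facts} for $u^*$, this gives the first inequality of (G2), after enlarging $M$. The second is trivial because the model is linear. The data error is at most $\delta_N$.

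Proposition~\ref{prop:graded} now gives (iii) for $s\le s_N$. Since the loss decreases, for $s\ge s_N$ the trajectory stays in
\[
S=\{a:\|\cR(u_a)\|\le\rho\},\qquad\rho=8C_{\cR}Me^{-cN}.
\]

\emph{Step 2: every point of $S$ is accurate.}
Let $a\in S$, so that $\|\cR(u_a)-\cR(u^*)\|\le2\rho$. The initial penalty gives $\|u_a(0,\cdot)\|_{L^2(D)}\le C$, and boundary coercivity gives $\|a\|_2\le Cm^{Cm}$. By \eqref{eq:trunc} and (F1), $\dist(u_a-u^*,\cP_{m^2})\le\rho$.

Apply Proposition~\ref{prop:stab} with $B=1$, $n=m^2$, $\tau=m^{-5}\le T$ and case (b) of Lemma~\ref{lem:poly}. It yields $[u_a-u^*]_\tau\le Cm^C\rho<1$. Hence $\|u_a\|_{L^2(Q_\tau)}\le C$, and interior coercivity improves the coefficient bound to $\|a\|_2\le m^{CN}$.

Interior coercivity also gives $\|\dot a\|_2\le m^{CN}[u_{\dot a}]_T$ for every vector $\dot a$. By \eqref{eq:trunc} and (F1), there is therefore a constant $K'$ such that
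\begin{equation}\label{eq:Kprime}
\dist(u_a-u^*,\cP_{K'N})\le\rho\quad(a\in S),\qquad
\dist(u_{\dot a},\cP_{K'N})\le e^{-N}[u_{\dot a}]_T\quad(\text{all }\dot a).
\end{equation}
Decrease $T_*$ so that $L_1^2T_*\le t_\epsilon$ for $\epsilon=c/(4K')$. This is legitimate because $K'$ does not depend on $T$. At degree $K'N$ we may then take $\Gamma=Ce^{cN/4}$ on all of $Q_T$, and Proposition~\ref{prop:stab} gives
\begin{equation}\label{eq:Sacc}
[u_a-u^*]_T\le Ce^{-3cN/4}\qquad(a\in S).
\end{equation}
This completes the proof of (iii).

\emph{Step 3: the loss is strongly convex on $S$.}
Let $a$ lie on a segment with endpoints in $S$. The bound \eqref{eq:Sacc} holds at $a$ by convexity. Comparing $\cR$ with its linear interpolant on the segment and using \eqref{eq:Rbounds}, we get
\[
\|\cR(u_a)\|\le\rho+Ce^{-3cN/2}\le Ce^{-cN}.
\]
Any $v=u_{\dot a}$ satisfies $|\cL_0v|\le L_1|\sD v|+|\cL'(u_a)v|$ on $Q_T$. Apply Lemma~\ref{lem:poly}(a) to the polynomial approximation of $v$ from \eqref{eq:Kprime}. This gives
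\[
[v]_T\le Ce^{cN/4}\big(\|\cR'(u_a)v\|+e^{-N}[v]_T\big).
\]
For large $m$ the last term is absorbed into the left side. Consequently
\begin{align*}
\nabla^2\cJ(a)[\dot a,\dot a]&=\|\cR'(u_a)v\|^2+\langle\cR(u_a),\cR''(u_a)[v,v]\rangle\\
&\ge\big(C^{-1}e^{-cN/2}-Ce^{-cN}\big)[v]_T^2\ \ge\ \mu_m\|\dot a\|_2^2,\qquad \mu_m:=m^{-CN}.
\end{align*}
So $\cJ$ is strongly convex on every such segment, and in particular $S$ is convex.

The set $S$ is a nonempty compact sublevel set. It follows that $\cJ$ has exactly one global minimizer $a^*$, which lies in $S$, and (i) follows from \eqref{eq:Sacc}. On $S$ we have $\langle\nabla\cJ(a),a-a^*\rangle\ge\mu_m\|a-a^*\|_2^2$. After time $s_N$, the distance to $a^*$ therefore decays at rate at least $\mu_m$ under gradient flow, and shrinks by a factor of at least $1+\eta\mu_m$ in each IGD step. This proves (ii).
\end{proof}

\begin{remark}[Optimality]
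Accuracy $\varepsilon$ needs only $m=O(\log^d(1/\varepsilon))$ features, and no space of dimension $m$ does better in order. Indeed, some $p\in\cP_n$ with $n\le dm^{1/d}+1$ and $\|p\|_\varrho=1$ is orthogonal to that space in $L^2(Q_T)$. By fact (F2), $\|p\|_{L^2(Q_T)}\ge e^{-C(T)n}$. This $p$ solves $\partial_tu=\partial_tp$, an equation of type (K).
\end{remark}

\begin{remark}[The \L{}ojasiewicz exponent]
The Hessian at $a^*$ is positive definite. In the setting of Theorem~\ref{thm:rf}, the exponent that is left undetermined in \cite{zhaoluo} therefore equals $1/2$.
\end{remark}

\subsection{Long time horizons}

\begin{corollary}[A fixed number of windows suffices]\label{cor:march}
Let Assumption~\ref{ass:type} hold. Suppose that \eqref{eq:pde} has a solution $u^*$ on $[0,T']\times D$ that is real analytic near this set, and let $\bar T<T'$. There are $P\in\mathbb N$ and $c_2,C>0$ with the following property.

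Split $[0,\bar T]$ into $P$ equal windows. On window $l=0,\dots,P-1$, in its local time variable, train a model with $m_l=\lfloor3^{-dl}m\rfloor$ features from $a=0$ to its limit. Take the data $g_j$ for $l\ge1$ from the end of the preceding window. For large $m$, with probability at least $1-C/m$, the resulting function $u$ satisfies $|\sD(u-u^*)|\le C\exp(-c_2m^{1/d})$ on every window.
\end{corollary}

\begin{proof}
Take $T_0=\min\{1,T'-\bar T\}$. By compactness, the structural constants and the numbers $L_B$ can be chosen uniformly over starting times in $[0,\bar T]$. The constants in Theorem~\ref{thm:rf} are then uniform too. Choose $P\ge\bar T/T_*$.

If window $l$ has error at most $C\exp(-c_1m_l^{1/d})$, then the data error of window $l+1$ is at most $C'\exp(-c_1m_l^{1/d})$. For large $m$ this is below $\exp(-2c_1m_{l+1}^{1/d})$, so Theorem~\ref{thm:rf} applies again. Its event depends only on the features, and a union bound over the windows finishes the proof.
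\end{proof}

\subsection{Fully trainable networks}

We now train all parameters $\theta=(a_i,\omega_i)_{i\le m}$ of
\[
u_\theta=m^{-1/2}\sum\nolimits_{i=1}^ma_i\phi_{\omega_i}.
\]
Initially they are independent, with $a_i$ uniform on $\{-1,1\}^q$ and $\omega_i$ uniform on $[-W,W]^{d+1}$. The number $W>0$ is arbitrary and fixed.

\begin{theorem}[Polynomial-time convergence with both layers trained]\label{thm:full}
Let Assumptions~\ref{ass:type} and \ref{ass:an} hold with exact data, and let $\delta\in(0,1)$. There are $T_*,\eta_*,C,c_3,c_4,m_0>0$ such that the following holds for $T\le T_*$, $m\ge m_0$ and any mesh $0\le h\le1/m$. With probability at least $1-\delta$, gradient flow, IGD with $\eta\le1$ and gradient descent with $\eta\le\eta_*$ all satisfy
\[
[u_{\theta(s)}-u^*]_T\le C(1+s)^{-c_3}\qquad\text{for }0\le s\le m^{c_4}.
\]
In particular, gradient descent with $\eta=\eta_*$ reaches error $\varepsilon$ with width, number of collocation points and number of steps all polynomial in $1/\varepsilon$.
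\end{theorem}

\begin{proof}
We verify Definition~\ref{def:graded}. Decrease $\varrho$ so that $|\operatorname{Im}(\omega\cdot\tilde z)|\le\pi/4$ for all $\omega\in[-W,W]^{d+1}$ and all $z$ in the complex $2\varrho$-neighborhood of $Q$. At these arguments $|\tanh|\le1$ and $|\tanh'|\le2$. Hence $\mathbb E|u_{\theta_0}(z)|^2\le q$. By the mean value property and Markov's inequality, $\|u_{\theta_0}\|_\varrho\le C\delta^{-1/2}$ with probability at least $1-\delta/2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:linan}
\|\partial_\theta u_{\theta_0}\,\dot\theta\|_\varrho\le C\|\dot\theta\|_2 .
\end{equation}

Apply Lemma~\ref{lem:approx} to a multiple of $u^*-u_{\theta_0}$, with $\sigma=\min\{W,\sigma_0\}$ and $\kappa=(\sigma/W)^{d+1}$, and add the resulting coefficients to the initial outer weights. This gives (G1) for $n\le c_0m^{1/d}$. The constants $M$ and then $R$ can be chosen as large as we wish, independently of $m$.

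Let $r=m^{1/(4k+20)}$, and let $N$ be the largest integer with $R^{N+1}+1\le r$. For large $m$,
\[
N\le c_0m^{1/d},\qquad R^{2N}\ge r,\qquad\delta_N\ge1/r\ge m^{-1/24}.
\]
On the ball $\|\theta-\theta_0\|_2\le r$, all $|a_i|$ and $|\omega_i|$ are at most $Cr$. The second derivative in $\theta$ is block diagonal, with one block per neuron, so its norm as a map into $\|\cdot\|_*$ is at most $Cm^{-1/2}r^{k+3}$. Every first-order Taylor remainder between two points of the ball is therefore at most $Cm^{-1/2}r^{k+5}=Cm^{-1/4}$. This gives the second inequality of (G2). Together with \eqref{eq:linan}, it also gives the derivative bounds required for gradient descent.

Now let $\|\theta-\theta_0\|_2\le R^{n+1}$ with $n\le N$. The function $u_{\theta_0}+\partial_\theta u_{\theta_0}(\theta-\theta_0)-u^*$ has $\|\cdot\|_\varrho$-norm at most $CR^{n+1}$. By (F1),
\[
\dist(u_\theta-u^*,\cP_{Kn})+h(1+\|u_\theta\|_*)\le CR^{n+1}e^{-cKn}+Cm^{-1/4}+Cr/m\le\delta_n
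\]
for a sufficiently large constant $K$ and all large $m$. So the model is graded up to level $N$. Proposition~\ref{prop:graded} gives the claim with $c_3=c/(7\log R)$ and $c_4=1/(4k+20)$.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{First-order systems of any type.}
Case (K) contains every Hamilton--Jacobi equation $u_t+H(z,u,\nabla_xu)=0$ with $H\in C^2$. It also contains the barotropic Euler equations for the log-density $\zeta$ and the velocity $v$,
\[
\zeta_t=-v\cdot\nabla\zeta-\operatorname{div}v,\qquad v_t=-(v\cdot\nabla)v-\Pi'(e^\zeta)\nabla\zeta .
\]
The pressure law $\Pi$ may be any analytic function, even one with $\Pi'<0$, for which the initial value problem is ill posed. The theorems apply to all analytic initial data.

\paragraph{Nonlinear elliptic Cauchy problems.}
With $k=2$ and $t$ a spatial coordinate, case (K) contains the Cauchy problem for the minimal surface equation,
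\[
u_{tt}=\frac{2u_tu_xu_{tx}-(1+u_t^2)u_{xx}}{1+u_x^2}.
\]
Its linearization at zero is Hadamard's example of an ill-posed problem. Training still converges to the solution when it is run forever without regularization.

\paragraph{Parabolic equations.}
Case (P) contains the Allen--Cahn and Fisher--KPP problems of \cite{zhaoluo}, whose solutions are entire. It contains their Burgers problem from any positive starting time, by the Cole--Hopf formula. For parabolic equations, analyticity at the initial time is a real restriction and does not follow from analyticity of the data.

\section{Conclusion}\label{sec:conclusion}

Gradient-based training solves the nonlinear Cauchy problems covered by the Cauchy--Kovalevskaya theorem, with no assumption of well-posedness. For random features, its limit is the unique global minimizer and has optimal spectral accuracy.

The results have limits. The solution must be analytic, the equation must be written with its highest time derivative isolated, and a single window is short. We have not tracked how the constants depend on $d$. Theorem~\ref{thm:rf} needs a variance that decays with the width, at an arbitrarily small power, so it does not cover the unit-variance Gaussian features of \cite{zhaoluo}. Theorem~\ref{thm:full} works near the linearization of the network and says nothing about training beyond time $m^{c_4}$. The limit of a fully trainable network of fixed width remains open.

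\appendix

\section{Standard facts}\label{app:facts}

For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its monomial coefficients. Facts (F1) and (F2) follow from tensor Chebyshev and Legendre expansions \cite{devore}.

(F1) There are structural $C>0$ and $c\in(0,1]$ with $\dist(v,\cP_n)\le C\|v\|_\varrho\,e^{-cn}$.

(F2) Let $p$ have degree at most $n$, where $n\ge1$. For $\tau\le1$,
\[
|p|_1\le(C/\tau)^n\sup_{Q_\tau}|p|,\qquad\sup_{Q_\tau}|p|\le(n+1)^d\tau^{-1/2}\|p\|_{L^2(Q_\tau)}.
\]
The corresponding bounds without $\tau$ hold on a cube $[-1,1]^l$.

(F3) \emph{Remez inequality} \cite{bg}. If $I\subset\R^l$ is a convex body, $G\subset I$ is measurable and $p$ has degree at most $n$, then $\sup_I|p|\le(4l|I|/|G|)^n\sup_G|p|$.

(F4) \emph{Vapnik--Chervonenkis theorem} \cite[Chapters 12--13]{dgl}. As $f$ ranges over a space of functions of dimension $l$, the sets $\{|f|\ge1\}$ form a class of VC dimension $O(l)$. Hence, for each $\kappa>0$, there is $c(\kappa)>0$ with the following property. If $l\le c(\kappa)m$, then with probability at least $1-8e^{-c(\kappa)m}$, every such set of probability at least $\kappa/2$ contains at least $\kappa m/4$ of $m$ i.i.d.\ points.

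Finally, write $\tanh y=\sum_lA_ly^l$. The even coefficients vanish. For odd $l$, the partial fraction expansion gives $|A_l|=2(2/\pi)^{l+1}\sum_{i\ge0}(2i+1)^{-l-1}$, which lies in $[2^{-l},1]$. Let $\phi^{(j)}_\omega=\sum_{l\le j}A_l(\omega\cdot\tilde z)^l\in\cP_j$. Cauchy's estimates on the polydisc $|z_i|\le2$ give
\begin{equation}\label{eq:tail}
\|\phi_\omega-\phi_\omega^{(j)}\|_*\le(C|\omega|)^{j+1}\qquad\text{for }|\omega|\le1/C .
\end{equation}

\section{Proofs of Lemma~\ref{lem:poly} and Proposition~\ref{prop:stab}}\label{app:stab}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Differentiating a polynomial can cost a factor $n^2$, which would give growth $e^{Cn^2\tau}$. We use a weight that reduces this factor to $O(n)$ and changes norms only by a small exponential.

\emph{Weighted inequalities.}
For an integer $\mu\ge0$, let $\|p\|_{(\mu)}^2=\int_D|p|^2\prod_i(1-x_i^2)^\mu\,dx$. First let $p$ be a scalar polynomial of degree at most $n$ in one variable. The Jacobi polynomials are the eigenfunctions of $p\mapsto-(1-x^2)^{-\mu}((1-x^2)^{\mu+1}p')'$, with eigenvalues $l(l+2\mu+1)$. Therefore
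\begin{equation}\label{eq:jacobi}
\|p'\|_{(\mu+1)}^2\le n(n+2\mu+1)\|p\|_{(\mu)}^2 .
\end{equation}
Put $X=\|xp\|_{(\mu)}$ and $Y=\|p\|_{(\mu+1)}$, so that $\|p\|_{(\mu)}^2=X^2+Y^2$. Integration by parts and \eqref{eq:jacobi} give
\begin{align*}
2(\mu+1)X^2=\int_{-1}^1(xp^2)'(1-x^2)^{\mu+1}dx&\le Y^2+2X\|p'\|_{(\mu+2)}\\
&\le Y^2+(\mu+1)X^2+\frac{n(n+2\mu+3)}{\mu+1}Y^2 .
\end{align*}
Rearranging,
\begin{equation}\label{eq:schur}
\|p\|_{(\mu)}^2\le\frac{(n+\mu+1)(n+\mu+2)}{(\mu+1)^2}\,\|p\|_{(\mu+1)}^2 .
\end{equation}
Let $0\le\mu\le n$ and $\Lambda=16n^2/(\mu+1)$. Apply \eqref{eq:schur} to $p'$ and then use \eqref{eq:jacobi}. Separately, multiply the inequalities \eqref{eq:schur} for the exponents $0,\dots,\mu-1$. Working one variable at a time, we obtain for polynomials on $D$
\begin{equation}\label{eq:markov}
\|\partial_{x_i}p\|_{(\mu)}\le\Lambda\|p\|_{(\mu)},\qquad\|p\|_{(0)}\le\binom{3n}{\mu}^{d-1}\|p\|_{(\mu)} .
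\end{equation}

\emph{Case (K).}
Let $y(t)=\sum_{j<k}\Lambda^{k-1-j}\|\partial_t^jp(t,\cdot)\|_{(\mu)}$. By \eqref{eq:markov}, $\|\sD p(t,\cdot)\|_{(\mu)}\le C\Lambda y(t)$. Hence, for almost every $t\le\tau$,
\[
y'\le\Lambda y+\|\partial_t^kp\|_{(\mu)}\le CL\Lambda y+\|r(t,\cdot)\|_{L^2(D)} .
\]
Also $y(0)\le\Lambda^{k-1}\bd(p)$. Gr\"onwall's inequality, \eqref{eq:markov} and (F2) prove the estimate of the lemma with
\begin{equation}\label{eq:Gamma}
\Gamma=Cn^C\binom{3n}{\mu}^{d-1}\exp(CL^2\Lambda\tau).
\end{equation}

\emph{Case (P).}
Let $y(t)=\|p(t,\cdot)\|_{L^2(D)}$. By (F2) and \eqref{eq:markov} with $\mu=0$, we have $\sup_D|\sD p(t,\cdot)|\le Cn^Cy(t)$. Multiply $\cL_0p$ by $p$ and integrate by parts over $D$ to get
\[
\tfrac12(y^2)'+\nu\|\nabla_xp\|_{L^2(D)}^2\le Ly\big(y+\|\nabla_xp\|_{L^2(D)}\big)+y\|r\|_{L^2(D)}+Cn^Cy\|p\|_{L^2(\partial D)} .
\]
By Young's inequality, $(y^2)'\le CL^2y^2+\|r\|^2_{L^2(D)}+Cn^C\|p\|^2_{L^2(\partial D)}$. Gr\"onwall's inequality shows that \eqref{eq:Gamma} is valid here as well.

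\emph{Choice of $\mu$.}
Taking $\mu=0$ gives (b). For (a), take $\mu=\lfloor\vartheta n\rfloor$ with $\vartheta\in(0,1)$. Then $\binom{3n}{\mu}\le(3e/\vartheta)^{\vartheta n}$ and $\Lambda\le16n/\vartheta$. Choose $\vartheta$ so that $(d-1)\vartheta\log(3e/\vartheta)\le\epsilon/3$, and then $t_\epsilon\le1$ so that $16Ct_\epsilon/\vartheta\le\epsilon/3$. Finally, $Cn^C\le C_\epsilon e^{\epsilon n/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Write $v=u-u^*$, $L=L_B$, $\rho=\|\cR(u)-\cR(u^*)\|$ and $\delta=\dist(v,\cP_n)+h(1+\|u\|_*)$. Choose $p\in\cP_n$ with $\|v-p\|_*\le\delta$. In both cases of Lemma~\ref{lem:poly}, $L\sqrt\tau\le1$. All constants $C$ below are structural.

The initial and lateral components of $\cR(u)-\cR(u^*)$ are traces of $v$. Those that enter $\bd$ vary by at most $C\delta$ on a cell. Hence $\bd(p)\le C(\rho+\delta)$.

Suppose that $[v]_{\tau'}\le B$ for some $\tau'\le\tau$. On $Q_{\tau'}$ we have $\cL_0v=\cL u+F(z,\sD u)-F(z,\sD u^*)$, so
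\[
|\cL_0p|\le L|\sD p|+|\cL u|+CL\delta .
\]
If $h>0$, let $z'$ be the node of the cell that contains $z\in Q_{\tau'}$. Then $|\sD u(z')-\sD u(z)|\le C\delta$, which is less than $B$ once $C_0\ge C$, because $C_0\delta\le E<B$. Both values of $\sD u$ thus lie in the set that defines $L_B$, and $|\cL u(z)|\le|\cL u(z')|+CL\delta$. For any $h\ge0$, the function $r=|\cL u|+CL\delta$ therefore satisfies
\[
\|r\|_{L^2(Q_{\tau'})}\le\rho+CL\sqrt\tau\,\delta\le\rho+C\delta .
\]
Lemma~\ref{lem:poly} now gives $[v]_{\tau'}\le[p]_{\tau'}+\delta\le E$ for a suitable $C_0$.

For $\tau'=0$ the differential inequality in Lemma~\ref{lem:poly} is vacuous, so $[v]_0\le E$ holds unconditionally. The continuous function $\tau'\mapsto[v]_{\tau'}$ starts in $[0,E]$ and takes no value in $(E,B]$. Hence $[v]_\tau\le E$.
\end{proof}

\section{Proof of Proposition~\ref{prop:graded}}\label{app:graded}

\emph{Constants.}
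Put
\[
\rho_n=8C_{\cR}\delta_n,\qquad\epsilon=\frac c{4K},\qquad C_1=32\,C_0C_\epsilon C_{\cR}M,\qquad B=2C_1 .
\]
Choose $T_*\le T_0$ so that $L_B^2T_*\le\min\{t_\epsilon,(C_{\cR}B^2)^{-2}\}$. None of these constants involves $R$ or $N$.

Let $\Delta_n=16R^{2n}e^{2cn}$ and $s_0=0$. Choose $s_n$ with $\Delta_n\le s_n-s_{n-1}\le2\Delta_n$, and for the discrete methods take $s_n$ to be a multiple of $\eta$. Then $R^{2n}\le s_n\le R^{4n}$. We prove by induction on $n\le N$ that
\begin{equation}\label{eq:ind}
\|\theta(s_n)-\theta_0\|_2\le R^{n+1},\qquad\|\cR(u_{\theta(s_n)})\|\le\rho_n .
\end{equation}
For $n=0$ this follows from \eqref{eq:Rbounds}. Assume it for $n-1$. Let $s\in[s_{n-1},s_n]$, $\theta=\theta(s)$, $u=u_\theta$ and $\bar u=u_{\bar\theta_n}$. We first treat gradient flow and IGD.

\emph{The parameters stay in the next ball.}
The loss is nonincreasing, so $\|\cR(u)\|\le\rho_{n-1}\le3\rho_n$. Combine the Cauchy--Schwarz inequality with $\frac{d}{ds}\cJ=-\|\theta'\|_2^2$, or with \eqref{eq:descent}, to get
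\[
\|\theta-\theta(s_{n-1})\|_2\le\sqrt{2\Delta_n}\,\rho_{n-1}\le128\,C_{\cR}MR^n .
\]
Hence $\|\theta-\theta_0\|_2\le R^{n+1}$, and (G2) applies. The same estimate shows that the flow exists for all time.

\emph{The network stays close to the solution.}
Apply Proposition~\ref{prop:stab} at degree $Kn$ with $\tau=T$ and $\Gamma=C_\epsilon e^{cn/4}$. Here $E\le C_0\Gamma(3\rho_n+2\delta_n)\le C_1e^{-3cn/4}<B$. Therefore
\begin{equation}\label{eq:stage}
[u-u^*]_T\le C_1e^{-3cn/4},\qquad[u-\bar u]_T\le Be^{-3cn/4}.
\end{equation}

\emph{The negative gradient points toward $\bar\theta_n$.}
We compare $\cR'(u)\,\partial_\theta u_\theta(\theta-\bar\theta_n)$ with $\cR(u)$ in three steps, each using \eqref{eq:Rbounds}.
\begin{itemize}
\item By (G2), it differs from $\cR'(u)(u-\bar u)$ by at most $C_{\cR}\delta_n$.
\item By Taylor's formula and \eqref{eq:stage}, $\cR'(u)(u-\bar u)$ differs from $\cR(u)-\cR(\bar u)$ by at most $C_{\cR}L_B\sqrt T\,B^2e^{-3cn/2}\le\delta_n$.
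\item By (G1) and the bound on the data error, $\|\cR(\bar u)\|\le(C_{\cR}+1)\delta_n$.
\end{itemize}
The total difference is at most $4C_{\cR}\delta_n=\rho_n/2$. Consequently
\begin{equation}\label{eq:aim}
\langle\nabla\cJ(\theta),\theta-\bar\theta_n\rangle\ge\|\cR(u)\|\,\big(\|\cR(u)\|-\rho_n/2\big).
\end{equation}

\emph{The residual reaches the next level.}
Suppose that $\|\cR(u_{\theta(s_n)})\|>\rho_n$. By monotonicity, the right side of \eqref{eq:aim} is then at least $\rho_n^2/2$ throughout $[s_{n-1},s_n]$. So $\|\theta-\bar\theta_n\|_2^2$ decreases by at least $\rho_n^2$ per unit time. For IGD this uses
\[
\|\theta^{l+1}-\bar\theta_n\|_2^2\le\|\theta^l-\bar\theta_n\|_2^2-2\eta\langle\nabla\cJ(\theta^{l+1}),\theta^{l+1}-\bar\theta_n\rangle .
\]
The total decrease is at least $\Delta_n\rho_n^2\ge16R^{2n}$. But the value at $s_{n-1}$ is at most $4R^{2n}$, a contradiction. This proves \eqref{eq:ind}. Since $1+s\le R^{5n}$ on $[s_{n-1},s_n]$, estimate \eqref{eq:stage} gives the stated rate.

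\emph{Gradient descent.}
We show by induction over the steps that \eqref{eq:descent} holds up to time $s_N$. If it has held so far, the argument above shows that the current iterate satisfies
\[
\|\theta-\theta_0\|_2\le R^{N+1},\qquad\|\cR(u)\|\le\rho_0,\qquad[u-u^*]_T\le B/2 .
\]
The next step has length at most $\eta C_{\cR}M\rho_0$, which is at most $1/(2M)$ for small $\eta_*$. Along this step, $[u-u^*]_T\le B$ and $\|\cR(u)\|\le\rho_0+C_{\cR}$. By \eqref{eq:Rbounds}, $\|\nabla^2\cJ\|\le H$ there, for a constant $H$ that depends only on $C_{\cR}$ and $M$. Thus \eqref{eq:descent} holds for this step if also $\eta_*\le\min\{1,1/H\}$.

The contradiction argument now uses the identity
\[
\|\theta^{l+1}-\bar\theta_n\|_2^2=\|\theta^l-\bar\theta_n\|_2^2-2\eta\langle\nabla\cJ(\theta^l),\theta^l-\bar\theta_n\rangle+\|\theta^{l+1}-\theta^l\|_2^2 .
\]
By \eqref{eq:descent}, the last terms sum to at most $\eta\rho_0^2\le R^2$. Since $16R^{2n}>4R^{2n}+R^2$, the contradiction remains. \qed

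\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

It suffices to treat scalar $v$. Let $I=[-\sigma,\sigma]^{d+1}$, let $n'\in\{n,n+1\}$ be odd, and put $j=2n'$. For a linear functional $\ell$ on $\cP_j$, define $f_\ell(\omega)=\ell(\phi_\omega^{(j)})$. This is a polynomial of degree at most $j$ in $d+1$ variables. However, the functions $f_\ell$ span a space of dimension at most $\dim\cP_j\le(j+1)^d$, which is why about $n^d$ features suffice.

By (F3), $|f_\ell|\ge(9(d+1))^{-j}\sup_I|f_\ell|$ on at least half of $I$, and this set has probability at least $\kappa/2$. Apply (F4) to the functions $f_\ell\mathbf 1_I$, and take a union bound over $n\le c_0m^{1/d}$ with $c_0$ small. With probability at least $1-1/m$, for all these $n$ and all $\ell$,
\begin{equation}\label{eq:norming}
\sup_I|f_\ell|\le\kappa^{-1/2}C^n\Big(\frac1m\sum_{i:\,\omega_i\in I}f_\ell(\omega_i)^2\Big)^{1/2}.
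\end{equation}

For $|\xi|=n'$, the coefficient of $\omega^\xi$ in $f_\ell$ is $A_{n'}\binom{n'}{\xi}\ell(\tilde z^\xi)$. By (F2) and scaling, its size is at most $C^n\sigma^{-n'}\sup_I|f_\ell|$. The monomials $\tilde z^\xi$ with $|\xi|=n'$ are exactly the monomials in $z$ of degree at most $n'$, and $|A_{n'}|\ge2^{-n'}$. Hence
\[
|\ell(p)|\le C^n\sigma^{-n'}|p|_1\sup_I|f_\ell|\qquad(p\in\cP_n).
\]

By (F1) and (F2), choose $p\in\cP_n$ with $\|v-p\|_*\le Ce^{-cn}$ and $|p|_1\le C^n$. Define $\Psi a=m^{-1/2}\sum_{\omega_i\in I}a_i\phi^{(j)}_{\omega_i}$. The last display and \eqref{eq:norming} give
\[
|\ell(p)|\le H\|\Psi^*\ell\|_2\quad\text{for all }\ell,\qquad H=\kappa^{-1/2}C^n\sigma^{-n'}.
\]
By the separation theorem, $p=\Psi a$ for some $a$ with $\|a\|_2\le H$ and $a_i=0$ whenever $\omega_i\notin I$. Since $n'\le2n$, this is the required coefficient bound.

By \eqref{eq:tail}, replacing $\phi^{(j)}_{\omega_i}$ with $\phi_{\omega_i}$ changes $\Psi a$ by at most $H(C\sigma)^{j+1}\le\kappa^{-1/2}(C'\sigma)^n$ in $\|\cdot\|_*$, where $C'$ is structural. For $\sigma\le\sigma_0$ with $\sigma_0$ small, this is at most $\kappa^{-1/2}e^{-n}$. \qed

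\section{Proof of Proposition~\ref{prop:coer}}\label{app:coer}

We prove both bounds together. For the first, let $G=\{0\}\times D$ and let $n$ be the least odd integer with $n\ge m$. For the second, let $G=Q_\tau$ and let $n$ be the least odd integer with $n\ge dm^{1/d}$. In each case the polynomials of degree at most $n$ on $G$ form a space of dimension at least $m$. Inner products are taken in $L^2(G)$.

Let $d_i$ be the distance from $\phi_{\omega_i}$ to the span of the other features. Since $|a_i|\,d_i\le\|u_a\|_{L^2(G)}$, it suffices by a union bound to prove
\begin{equation}\label{eq:loo}
\mathbb P\big(d_i<m^{-Cn}\big)\le Cm^{-2}.
\end{equation}
Condition on the other $m-1$ features. Choose a polynomial $p$ on $G$, of degree at most $n$ and unit norm, that is orthogonal to all of them. Put $f(\omega)=\langle p,\phi_\omega\rangle$, so that $d_i\ge|f(\omega_i)|$. The direction and the length of $\omega_i$ are independent, and we treat them in turn.

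\emph{The direction.}
By (F2), $|p|_1\le m^{Cn}$. Since $\langle p,p\rangle=1$, some $\xi$ with $|\xi|=n$ has $|\langle p,\tilde z^\xi\rangle|\ge m^{-Cn}$. The homogeneous part of $f$ of degree $n$ is $f_n(\omega)=A_n\langle p,(\omega\cdot\tilde z)^n\rangle$. It therefore has a coefficient of size at least $m^{-Cn}$. By (F2) and homogeneity, its supremum on the unit ball is at least $m^{-Cn}$.

Apply (F3) to the unit ball and the cone over a sublevel set of $|f_n|$ on the unit sphere. It shows that the uniformly distributed direction $\hat\omega=\omega_i/|\omega_i|$ satisfies $|f_n(\hat\omega)|\ge m^{-Cn}$ with probability at least $1-m^{-2}$. Fix such a direction.

\emph{The length.}
Let $\psi(y)=C^{-1}f(y\hat\omega/\sqrt{d+1})$. Since $|\tilde z|\le\sqrt{d+1}$, the function $\psi$ is holomorphic near the closed unit disc, and $|\psi|\le1$ there for a suitable $C$. Put $r_0=m^{-\gamma/2}$. The $n$-th Taylor coefficient of $\psi$ has size at least $m^{-Cn}$. By Cauchy's estimate, some $y_0$ with $|y_0|\le r_0$ satisfies $|\psi(y_0)|\ge m^{-Cn}$.

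Let $y_1,\dots,y_Z$ be the zeros of $\psi$ in $|y|<2r_0$, counted with multiplicity, and let
\[
\mathsf B(y)=\prod_{l=1}^Z\frac{y-y_l}{1-\bar y_ly}.
\]
The maximum principle gives $|\psi|\le|\mathsf B|\le1$ on the unit disc. Evaluating at $y_0$ gives $m^{-Cn}\le(4r_0)^Z$, and hence $Z\le Cn$.

The function $-\log|\psi/\mathsf B|$ is nonnegative and harmonic in $|y|<2r_0$, and is at most $Cn\log m$ at $y_0$. By Harnack's inequality it is at most $9Cn\log m$ on $|y|\le r_0$. Therefore
\[
|\psi(y)|\ge m^{-9Cn}\prod_{l=1}^Z\frac{|y-y_l|}{2}\qquad(|y|\le r_0).
\]

Now take $y=\sqrt{d+1}\,|\omega_i|$. Its density is at most $C/\sigma$, and for large $m$ it exceeds $r_0$ with probability at most $m^{-2}$. It lies within $\sigma m^{-3}$ of a zero with probability at most $CZm^{-3}\le Cm^{-2}$. Outside these events,
\[
|f(\omega_i)|\ge m^{-9Cn}\big(\sigma m^{-3}/2\big)^{Z}\ge m^{-C'n},
\]
because $\sigma\ge m^{-1/\gamma}$ and $Z\le Cn$. This proves \eqref{eq:loo}. \qed

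\end{document}
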